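# Pooled Doubly Robust Learning of Heterogeneous Survival Treatment Effects: Minimax Rates over Many Landmarks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under time-varying treatment, every visit is a landmark at which a short treatment sequence could begin. Garriga et al. (2026) analyze a doubly robust learner of the resulting heterogeneous survival treatment effect (HSTE) at one landmark, but train it on many. We determine how much such pooling can gain. For the squared error summed over $K$ overlapping landmarks, the three terms of their bound behave differently. The sampling term improves by the full factor $K$, so all landmarks together cost as much as one. The treatment term cannot be improved. The censoring term improves by an intermediate amount: with censoring error $\varepsilon$ and continuation error $\delta$ in $L_4$, its minimax order is $\varepsilon^2\min\{K\delta^2,(K\delta^4)^{1/3},1\}$. A pooled learner attains these rates once its fitted survival curves are sorted, and can be polynomially suboptimal otherwise. One consequence is that $n^{-1/4}$ nuisance rates no longer give the oracle rate, for any estimator. With uniform errors and many landmarks, the threshold is $n^{-1/3}$.

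## 1 Introduction

A clinician deciding whether to continue a drug faces the same question at every visit. Garriga et al. (2026) formalize it at a landmark $t$: prescribe one of two treatment sequences for $L$ steps, let care resume its natural course, and compare survival at $t+\tau$. The squared error of their doubly robust (DR) learner is bounded by an oracle term plus products of nuisance errors. Their theory fixes $t$ and $\tau$, whereas their experiments stack all landmarks into one regression. In this paper, ***we ask how far their guarantee can be improved when $K$ landmarks are learned together.***

Three features make the answer unclear. First, a patient's landmarks share one event time, so stacking adds rows but no outcomes. Second, they share fitted nuisances, so their biases are related. Finally, the evaluation time $t+\tau$ slides with $t$, so there is no single outcome whose variance can be divided among the decisions.

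The table gives the answer for $K\le\tau$, for squared error summed over landmarks. Here $n$ counts patients and $D$ is the log-size of the effect class. The treatment, censoring and continuation errors are $\varepsilon_\pi,\varepsilon_G,\delta$. The total minimax risk is also capped at a constant.

| Term | One landmark at a time | Minimax order |
|---|---|---|
| Sampling | $KD/n$ | $D/n$ |
| Treatment | $K\varepsilon_\pi^2\delta^2$ | $K\varepsilon_\pi^2\delta^2$ |
| Censoring, $\delta$ in $L_4$ | $K\varepsilon_G^2\delta^2$ | $\varepsilon_G^2\min\{K\delta^2,(K\delta^4)^{1/3},1\}$ |
| Censoring, $\delta$ in $L_\infty$ | $K\varepsilon_G^2\delta^2$ | $\varepsilon_G^2\min\{K\delta^2,\delta\}$ |

We make three **contributions**. **(1)** We show that the squared HSTEs along a trajectory have a bounded expected sum, however long the follow-up. **(2)** We construct a pooled DR learner that attains the rates above without knowing the nuisance errors. **(3)** We prove matching lower bounds for all estimators, and show that sorting the fitted curves and the absorbing nature of the event both matter.

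## 2 Related Work

**Effects at one landmark.** Our estimand, pseudo-outcome and single-landmark remainder come from Garriga et al. (2026). Qiu et al. (2025) give a sequentially DR learner of conditional survival at a given visit. Sun et al. (2026) share information across horizons for a baseline treatment by assuming smoothness in time. We assume no such smoothness.

**Pooling over decision times.** Stacking is standard in landmark analysis (van Houwelingen, 2007) and sequential trial emulation (Keogh et al., 2023). Closest to our setting, Qian (2025) pools one-step deviations from a known randomization policy, for one uncensored terminal outcome and a fixed number of decisions. Splitting the variance of one terminal outcome among decisions is familiar in reinforcement learning (Azar et al., 2013), and Pan et al. (2022) use it to learn advantage functions. To handle sliding horizons, we adapt classical martingale energy estimates (Garsia, 1973). Sorting a fitted monotone curve is the rearrangement method of Chernozhukov et al. (2009).

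**Limits of double robustness.** We use the structure-agnostic framework of Balakrishnan et al. (2023), in which product remainders are optimal for a single causal functional (Jin and Syrgkanis, 2025). Hiding random signs in a many-valued covariate is a standard device (Robins and Ritov, 1997). Ying (2023) explains why product bounds are problematic when censoring is continuous in time. Our phenomenon is different: the hard example has one censoring time, and the product bound holds at every individual landmark.

**Research gap.** We know of no earlier minimax analysis of pooled survival effects, or of a DR remainder with the rates above.

## 3 Problem Setting

**Setup.** We keep the observation scheme of Garriga et al. (2026), with binary treatments $A_k$, event time $T$ and censoring time $C$. Put
$$I_k=1\{T>k,\ C\ge k\},\qquad E_k=1\{T>k,\ C>k\}.$$
If $I_k=1$, the history $H_k$ is recorded and the patient remains under observation with probability $G_k(H_k)$. If $E_k=1$, treatment $A_k=a$ is then assigned with probability $\pi_k(a\mid H_k)$. Everyone is at risk at time $0$.

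**Notation.** Let $\mathcal H_k^-$ and $\mathcal H_k$ be the $\sigma$-fields of the record just before and just after the censoring decision at $k$. Both precede $A_k$. Write $\mathsf P_kZ=\mathbb E[Z\mid\mathcal H_k]$. The landmarks are $t=0,\dots,K-1$, the horizon is $\tau>L$, and $\kappa=\min\{K,\tau\}$.

**Target.** Fix distinct sequences $a,b\in\{0,1\}^L$, indexed from $0$. For $d\in\{a,b\}$, set $m^d_{t,t+\tau}=I_{t+\tau}$ and define the continuations
$$
m^d_{t,k}=\begin{cases}
I_k\,\mathbb E[m^d_{t,k+1}\mid H_k,E_k=1,A_k=d_{k-t}],&t\le k<t+L,\\
I_k\,\mathbb E[m^d_{t,k+1}\mid H_k,E_k=1],&t+L\le k<t+\tau.
\end{cases}
$$
The second case is the *tail*. It does not depend on $d$, and we drop the superscript there. The target is $\theta_t=E_t(m^a_{t,t}-m^b_{t,t})$. Under their identification assumptions, this is the HSTE (Garriga et al., 2026, Proposition 1).

**Loss.** A candidate $f=(f_t)$ consists of functions of $H_t$, set to zero when $E_t=0$. Define
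$$\|f\|^2=\mathbb E\sum_{t<K}f_t^2.$$
The risk of an estimator is $\mathbb E\|\hat\theta-\theta\|^2$. Dividing by the expected number of landmarks per patient gives the mean squared error on the stacked data. The *energy* of $f$ is the supremum of $\sum_tf_t^2$ over trajectories.

**Assumptions.** The fits $\hat\pi,\hat G,\hat m$ come from an independent cohort and are treated as fixed. Fitted continuations lie in $[0,I_k]$, share their tail across regimes, and equal $I_{t+\tau}$ at the horizon.

*(O) Overlap.* For some $c_0\in(0,1/4]$, all treatment probabilities $\pi_k,\hat\pi_k$ are at least $c_0$. Also $G_k,\hat G_k\in[(1+\lambda_k)^{-1},1]$ for constants $\lambda_k\ge0$ with $\prod_k(1+\lambda_k)\le1/c_0$.

*(N) Nuisance accuracy.* For some $p\in[4,\infty]$ and $\varepsilon_\pi,\varepsilon_G,\delta\in[0,1]$,
$$
\max_k\|\hat\pi_k-\pi_k\|_\infty\le\varepsilon_\pi,\qquad
\sum_k\|I_k(\hat G_k-G_k)\|_4\le\varepsilon_G,\qquad
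\max_{d,t,k}\|\hat m^d_{t,k}-m^d_{t,k}\|_p\le\delta .
$$

Norms are taken under the observed law. The choice $p=4$ is the integrated counterpart of the fourth-moment errors of Garriga et al., except that we measure propensity errors uniformly. Constants in $\lesssim$ depend only on $L$ and $c_0$. The censoring rate is governed by
$$
\Psi=\min\Big\{\kappa\delta^2,\ (\kappa\delta^p)^{1/(p-1)},\ 1\Big\},
$$
where the middle entry means $\delta$ if $p=\infty$. Note that $\Psi\ge\delta^2$.

## 4 The Total Size of Natural-Course Effects

We first bound the target itself.

**Theorem 1 (Effect budget).** *Under (O), for every $s$,*
$$\mathsf P_s\sum_{t\ge s}\theta_t^2\le B_0:=16\,c_0^{-L}.$$
*The order $c_0^{-L}$ cannot be improved.*

*Proof in App. A.*

**Limitations of single-landmark bounds.** Least squares over a class of log-size $D$ costs $D/n$ at each landmark. Adding the remainder of Garriga et al. (2026, Lemma 1) and summing gives
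$$KD/n+K\varepsilon_\pi^2\delta^2+\kappa\varepsilon_G^2\delta^2.$$
Once $K\gtrsim n/D$, Theorem 1 shows that this guarantee is no better than that of always reporting zero.

## 5 Pooled Doubly Robust Learning of HSTEs

**Pseudo-outcome.** Define
$$
W_k=\prod_{j=1}^k\Big(1-I_j+\frac{E_j}{\hat G_j}\Big),\qquad
r_k(x)=1-E_k+\frac{E_k1\{A_k=x\}}{\hat\pi_k(x\mid H_k)} .
$$
On $\{E_t=1\}$, let $\Omega^d_{t,k}=(W_k/W_t)\prod_{j=t}^{\min\{k,t+L-1\}}r_j(d_{j-t})$. The pseudo-outcome of Garriga et al. is $\Phi_t=E_t(\Phi^a_t-\Phi^b_t)$, where
$$
\Phi^d_t=\hat m^d_{t,t}+\sum_{k=t}^{t+\tau-1}\Omega^d_{t,k}\big(\hat m^d_{t,k+1}-\hat m^d_{t,k}\big).\tag{1}
$$

**Pooled learner.** Time $k$ belongs to the tails of the landmarks in
$$\mathcal T_k=\{0\le t<K:\ t+L\le k<t+\tau\},\qquad |\mathcal T_k|\le\kappa.$$
The true values $(m_{t,k})_{t\in\mathcal T_k}$ form one conditional survival curve, so they are nonincreasing in $t$. Given a finite class $\mathcal F$, a level $B\ge1$ and $n$ independent patients, the learner has three steps.

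1. **Sort.** For each history $H_k$, rearrange $(\hat m_{t,k})_{t\in\mathcal T_k}$ into nonincreasing order. Use the result, $\tilde m_{t,k}$, as the tail in (1).
2. **Truncate.** Replace each $f\in\mathcal F$ by $f^B_t=f_t\,1\{\sum_{j\le t}f_j^2\le B\}$.
3. **Regress.** Let $\hat\theta$ minimize the sample average of $\sum_t(\Phi_t-f^B_t)^2$ over these $f^B$.

### 5.1 Theoretical properties

**Theorem 2 (Pooled oracle inequality).** *Assume (O) and (N), and let $D\ge\max\{1,\log|\mathcal F|\}$. Then*
$$
\mathbb E\|\hat\theta-\theta\|^2\lesssim
\min_{f\in\mathcal F}\|f^B-\theta\|^2+\frac{BD}{n}
+K\varepsilon_\pi^2\Big(\delta^2+\frac Dn\Big)+\varepsilon_G^2\,\Psi .
$$
*Moreover, $\|f^B-\theta\|^2\lesssim\|f-\theta\|^2+e^{-B/(8B_0)}$ for every $f$.*

*Proof in Apps. B and C.*

**Remark 1.** If the members of $\mathcal F$ have bounded energy, a constant $B$ leaves them unchanged. For an arbitrary class and $n\ge2$, the choice $B=8B_0\log n$ costs one logarithm in the sampling term. Infinite classes can be replaced by finite nets. No regression-stability condition is assumed. With known propensities and $p=\infty$, the error beyond approximation is of order at most $BD/n+\varepsilon_G^2\delta$, whatever $K$ and $\tau$ are.

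## 6 Lower Bounds

A *problem* consists of covariate spaces, fitted nuisances, and a class $\mathcal F$ with $\log|\mathcal F|\le D$ whose members have energy at most $1$. The estimator is given the problem and $n$ patients. Define
$$
\mathfrak M=\sup_{\text{problems}}\ \inf_{\hat\theta}\ \sup_P\ \mathbb E_P\|\hat\theta-\theta\|^2,
$$
where $P$ ranges over laws satisfying (O), (N) and $\theta\in\mathcal F$.

**Theorem 3 (Minimax rate).** *If $1\le D\le n\delta^2$, then*
$$
\min\Big\{1,\ \frac Dn+\kappa\varepsilon_\pi^2\delta^2+\varepsilon_G^2\Psi\Big\}
\ \lesssim\ \mathfrak M\ \lesssim\
\min\Big\{1,\ \frac Dn+K\varepsilon_\pi^2\delta^2+\varepsilon_G^2\Psi\Big\}.
$$
*The bounds match whenever $K\lesssim\tau$. With known propensities they match for all $K$ and $\tau$.*

*Proof in App. D.*

**Remark 2 (Quasi-oracle threshold).** Take $\varepsilon_\pi=0$, fixed $D$, $\kappa\asymp n^\rho$ and $\varepsilon_G=\delta=n^{-\gamma}$ with $0<\gamma<1/2$. With known censoring, the rate is $1/n$. Solving $\varepsilon_G^2\Psi\lesssim1/n$ shows that this rate remains attainable if and only if
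$$
\gamma\ \ge\ \min\Big\{\frac{1+\rho}{4},\ \frac{p-1+\rho}{3p-2}\Big\}.
$$
The threshold exceeds $1/4$ for every $\rho>0$. For $p=\infty$ and $\rho\ge1/3$, it equals $1/3$.

**Proposition 1 (Two counterexamples).**

*(i) Let $\varepsilon_\pi=0$, $p=\infty$, $\delta=\kappa^{-1/2}$ and $B=1$. For some problem with $|\mathcal F|=2$ and some admissible law, the pooled learner without sorting has risk $\gtrsim\varepsilon_G^2$ for all large $n$. With sorting, its risk is $\lesssim1/n+\varepsilon_G^2\kappa^{-1/2}$.*

*(ii) Replace survival at $t+\tau$ by an arbitrary binary outcome measured at that time. For $n\ge\kappa$, the minimax risk is then $\gtrsim\kappa/n$, even with $|\mathcal F|=2$, known propensities and no censoring.*

*Proof in App. E.*

**Conclusion.** Pooling removes the number of landmarks from the sampling error, removes part of it from the censoring bias, and leaves it in the treatment bias. The lower bounds are worst-case over fits of a given accuracy. We have not closed two gaps: the logarithm for classes of unbounded energy, and the treatment term when $K\gg\tau$.

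# Supplementary Materials

## A Proof of Theorem 1

Replacing every $G_k$ by $1$ leaves $\theta_t$ unchanged as a function of an at-risk history. Given an at-risk history at $s$, the original law of $H_t$ on $\{E_t=1\}$ has density $\prod_{s<k\le t}G_k\le1$ relative to this uncensored law. We may therefore assume that there is no censoring.

In this proof, $r_k$ uses the true propensities. Let $Y_t=1-I_{t+\tau}$ for $t<K$ and $Y_K=1$, so that $Y_t$ is nondecreasing. For $j<L$, put
$$\rho^d_{t,j}=\big(r_{t+j}(d_j)-1\big)\prod_{i<j}r_{t+i}(d_i).$$
This variable is $\mathcal H_{t+j+1}$-measurable, with $\mathsf P_{t+j}\rho^d_{t,j}=0$ and $\mathsf P_t(\rho^d_{t,j})^2\le c_0^{-j-1}$. Its sum over $j$ is the full treatment weight minus one. Inverse probability weighting therefore gives
$$\theta_t=\sum_{j<L}\mathsf P_t\big[(\rho^b_{t,j}-\rho^a_{t,j})Y_t\big].$$

In the $j$th term, $Y_t$ may be replaced by $\mathsf P_{t+j+1}Y_t-\mathsf P_{t+j}Y_t$. Cauchy–Schwarz and $0\le Y_t\le Y_{t+1}$ yield
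$$
\big(\mathsf P_t[\rho^d_{t,j}Y_t]\big)^2\le c_0^{-j-1}\,
\mathsf P_t\big[(\mathsf P_{t+1+j}Y_{t+1})^2-(\mathsf P_{t+j}Y_t)^2\big].
$$
Apply $\mathsf P_s$ and sum over $t\ge s$. The right side telescopes to at most $c_0^{-j-1}$. By Minkowski's inequality,
$$\Big(\mathsf P_s\sum_{t\ge s}\theta_t^2\Big)^{1/2}\le2\sum_{j<L}c_0^{-(j+1)/2}\le4c_0^{-L/2}.$$

For sharpness, take $\tau=L+1$, $a=(1,\dots,1)$ and $b=(0,\dots,0)$. Let treatments be independent Bernoulli$(c_0)$ variables, and let the event occur on completion of the first run of $L$ ones. Then $|\theta_t|\ge3/4$ whenever $E_t=1$. As $K\to\infty$, the expected number of such landmarks tends to the mean waiting time $\sum_{j=1}^Lc_0^{-j}$. ∎

## B An Inequality for Sliding Horizons

For a random sequence $X_0,\dots,X_{K-1}$, extended by zero for $t\ge K$, write
$$X^*=\max_t|X_t|,\qquad V(X)=\sum_{t\ge0}|X_{t+1}-X_t|.$$
Then $X^*\le V(X)$. In this section, $\zeta_t$ is any $\mathcal H_{t+L}$-measurable variable with $|\zeta_t|\lesssim1$ and $\mathsf P_t\zeta_t=0$.

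**Lemma 1.** *For any bounded sequence $X$, not necessarily adapted,*
$$\sum_t\|\mathsf P_t(\zeta_tX_t)\|_2^2\lesssim\|X^*\|_{4/3}\,\|V(X)\|_4.$$

*Proof.* Since $\mathsf P_t(\zeta_tX_t)=\mathsf P_t[\zeta_t(\mathsf P_{t+L}X_t-\mathsf P_tX_t)]$, the left side is at most a constant times
$$
\begin{aligned}
\sum_t\big(\|\mathsf P_{t+L}X_t\|_2^2-\|\mathsf P_tX_t\|_2^2\big)
&\le\sum_t\big(\|\mathsf P_{t+L}X_t\|_2^2-\|\mathsf P_{t+L}X_{t+L}\|_2^2\big)\\
&=\sum_t\mathbb E\big[(X_t-X_{t+L})\,\mathsf P_{t+L}(X_t+X_{t+L})\big]\\
&\le2L\,\mathbb E\big[V(X)\max_k\mathsf P_kX^*\big].
\end{aligned}
$$
The first step drops the first $L$ negative terms and shifts the rest. Hölder's inequality and Doob's maximal inequality in $L_{4/3}$ finish the proof. ∎

**Lemma 2.** *Let $v$ be a bounded random variable. Suppose that the sequence $e$ satisfies*
$$V(e)\le4,\qquad \Big\|\sum_te_t^2\Big\|_2\le\kappa\delta^2,\qquad \mathbb E\sum_t|e_t|^p\le\kappa\delta^p,$$
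*where the last condition means $e^*\le\delta$ if $p=\infty$. Then*
$$\sum_t\|\mathsf P_t(\zeta_tve_t)\|_2^2\lesssim\|v\|_4^2\,\Psi.$$

*Proof.* By Jensen's inequality, the left side is $\lesssim\mathbb E[v^2\sum_te_t^2]\le\|v\|_4^2\kappa\delta^2$. Lemma 1 bounds it by a multiple of $\|v\|_4^2$, and by a multiple of $\|v\|_4^2\delta$ if $p=\infty$.

For finite $p$, define the random level $\omega=(\sum_t|e_t|^p)^{1/(p-1)}$. Let $e'_t$ be $e_t$ clipped to $[-\omega,\omega]$, and let $e''=e-e'$. Clipping does not increase variation, and for $\omega>0$,
$$\sum_t(e''_t)^2\le\omega^{2-p}\sum_t|e_t|^p=\omega.$$
Apply Lemma 1 to $ve'$ and Jensen's inequality to $ve''$. The left side is at most a constant times
$$\|v\omega\|_{4/3}\|v\|_4+\mathbb E[v^2\omega]\le2\|v\|_4^2\|\omega\|_2.$$
Finally, $\|\omega\|_2\le\|\omega\|_{p-1}\le(\kappa\delta^p)^{1/(p-1)}$. ∎

## C Proof of Theorem 2

### C.1 Decomposition of the pseudo-outcome

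The sequence $W_k$ starts at $1$, is bounded by $1/c_0$, and is nondecreasing until it drops permanently to $0$, if it does. Hence $\sum_k|W_k-W_{k-1}|\le2/c_0$, and $W_t\ge1$ when $E_t=1$.

Set $\Omega^d_{t,t-1}=1$ and $R^d_t=\prod_{j<L}r_{t+j}(d_j)$. Summation by parts in (1) gives
$$\Phi_t=\Gamma_t+\Delta_tZ_t,\tag{2}$$
where $\Gamma_t=E_t(\Gamma^a_t-\Gamma^b_t)$ and
$$
\begin{gathered}
\Gamma^d_t=\sum_{k=t}^{t+L-1}(\Omega^d_{t,k-1}-\Omega^d_{t,k})\,\hat m^d_{t,k},\qquad
\Delta_t=E_t\,\frac{R^a_t-R^b_t}{W_t},\\
Z_t=W_{t+\tau-1}I_{t+\tau}+\sum_k(W_{k-1}-W_k)\,1\{t\in\mathcal T_k\}\,\tilde m_{t,k}.
\end{gathered}
$$
Both $\Gamma_t$ and $\Delta_t$ are $\mathcal H^-_{t+L}$-measurable and bounded by a constant. Write $\Gamma^\circ_t=\Gamma_t-\mathsf P_t\Gamma_t$ and $\Delta^\circ_t=\Delta_t-\mathsf P_t\Delta_t$.

After sorting, each sequence $t\mapsto1\{t\in\mathcal T_k\}\tilde m_{t,k}$ has variation at most $2$. The first term of $Z_t$ has variation at most $2/c_0$. Thus
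$$Z^*\le V(Z)\le6/c_0.\tag{3}$$

Let $u_k=I_k(1-G_k/\hat G_k)$. By (O) and (N),
$$|u_k|\le\lambda_k,\qquad \sum_k\lambda_k\le1/c_0,\qquad \sum_k\|u_k\|_4\lesssim\varepsilon_G.$$
Averaging over one censoring decision or one treatment gives
$$
\mathbb E[W_{k-1}-W_k\mid\mathcal H_k^-]=W_{k-1}u_k,\qquad |\mathsf P_kr_k(x)-1|\le\varepsilon_\pi/c_0.\tag{4}
$$
Telescoping the product $R^d_t$ gives the first bound below. Multiplying the two one-step means gives the second:
$$
|\mathsf P_t\Delta_t|\lesssim\varepsilon_\pi,\qquad
\big|\mathbb E[\Omega^d_{t,k-1}-\Omega^d_{t,k}\mid\mathcal H_k^-]\big|\lesssim\varepsilon_\pi+|u_k|\quad(t<k<t+L).\tag{5}
$$
Together with (4) for the term $k=t$, this implies
$$|\mathsf P_t\Gamma_t|\lesssim\varepsilon_\pi+\sum_{t<k<t+L}\lambda_k.\tag{6}$$

### C.2 Pooled remainder

**Lemma 3.** *Let $\mu_t=\mathsf P_t\Phi_t$. Then $\|\mu-\theta\|^2\lesssim K\varepsilon_\pi^2\delta^2+\varepsilon_G^2\Psi$.*

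*Proof.* If the true continuations are used in (1), every weighted residual has conditional mean zero by their defining recursion, whatever the fitted weights. The conditional mean of $\Phi_t$ is then $\theta_t$. Subtract that version of (2) and use (4). This gives the remainder of Garriga et al., with the two regimes kept together:
$$
\mu_t-\theta_t=h_t+\sum_k\mathsf P_t(\Delta_tv_ke_{t,k}),\tag{7}
$$
where
$$v_k=W_{k-1}u_k,\qquad e_{t,k}=1\{t\in\mathcal T_k\}(\tilde m_{t,k}-m_{t,k}),$$
and $h_t$ is $\mathsf P_t\Gamma_t$ with $\hat m-m$ in place of $\hat m$.

By (4), (5) and Hölder's inequality, $\|h_t\|_2\lesssim\delta(\varepsilon_\pi+\sum_{t<k<t+L}\|u_k\|_4)$. Therefore
$$\|h\|^2\lesssim K\varepsilon_\pi^2\delta^2+\varepsilon_G^2\delta^2.$$

Now fix $k$. Sorting cannot increase the $\ell_q$ distance to a nonincreasing vector, for any $1\le q\le\infty$: by convexity, swapping an inverted pair cannot increase it. Thus (N) gives both moment conditions of Lemma 2 for $e_{\cdot,k}$. Both curves are monotone, so $V(e_{\cdot,k})\le4$.

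Split $\Delta_t=\Delta^\circ_t+\mathsf P_t\Delta_t$. Use Lemma 2 on the first part, and use (5) with $|v_k|\lesssim\lambda_k$ on the second:
$$
\Big(\sum_t\|\mathsf P_t(\Delta_tv_ke_{t,k})\|_2^2\Big)^{1/2}
\lesssim\|u_k\|_4\sqrt\Psi+\lambda_k\varepsilon_\pi\sqrt\kappa\,\delta .
$$
Sum over $k$ by Minkowski's inequality, and recall that $\delta^2\le\Psi$. ∎

### C.3 Statistical convergence

Put $B'=B+K\varepsilon_\pi^2$.

**Lemma 4.** *Let $g_t$ be bounded and $\mathcal H_t$-measurable, and let $Q=\sum_tg_t^2$. For $q\ge2$,*
$$\Big\|\sum_tg_t\Phi_t\Big\|_q\lesssim q\sqrt{B'}\,\|Q^{1/2}\|_q.$$

*Proof.* By (2),
$$
\sum_tg_t\Phi_t=\sum_tg_t\Gamma^\circ_t+\sum_tg_t\Delta^\circ_tZ_t+\sum_tg_t(\mathsf P_t\Gamma_t+Z_t\mathsf P_t\Delta_t).
$$
By (3), (5), (6) and Cauchy–Schwarz, the last sum is $\lesssim\sqrt{B'Q}$ in absolute value. By summation by parts, the middle sum is bounded by $V(Z)\max_s|\sum_{t\le s}g_t\Delta^\circ_t|$.

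Within each residue class of $t$ modulo $L$, both $g_t\Gamma_t^\circ$ and $g_t\Delta_t^\circ$ are martingale differences of size $\lesssim|g_t|$. For martingale differences $x_i$, the inequalities of Burkholder (1988) and Doob give
$$\Big\|\max_s\Big|\sum_{i\le s}x_i\Big|\Big\|_q\le q\,\Big\|\Big(\sum_ix_i^2\Big)^{1/2}\Big\|_q.$$
Sum over the residue classes and use (3). ∎

*Oracle inequality.* Let $f^\circ$ be the truncated candidate closest to $\theta$. For another truncated candidate $f$, put $g=f-f^\circ$ and
$$
\Lambda_f=\sum_t\big[(\Phi_t-f_t)^2-(\Phi_t-f^\circ_t)^2\big]=\sum_tg_t(f_t+f^\circ_t)-2\sum_tg_t\Phi_t .
$$
Its mean is $\|f-\mu\|^2-\|f^\circ-\mu\|^2$. Here $Q\le4B$, and the first sum on the right is bounded by $2\sqrt{BQ}$. Lemma 4 and $\mathbb EQ^{q/2}\le(4B)^{q/2-1}\|g\|^2$ give, for a constant $C_1$,
$$\mathbb E|\Lambda_f|^q\le q!\,(C_1B')^{q-1}\|g\|^2\qquad(q=2,3,\dots).$$

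We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). If $\mathbb E|\Lambda|^q\le q!\,vc^{q-2}/2$ for all integers $q\ge2$, then with probability at least $1-e^{-x}$ the sample mean is at least $\mathbb E\Lambda-\sqrt{2vx/n}-cx/n$.

The sample mean of $\Lambda_{\hat\theta}$ is nonpositive. A union bound therefore gives, with probability at least $1-e^{-x}$,
$$
\|\hat\theta-\mu\|^2-\|f^\circ-\mu\|^2\le\tfrac14\|\hat\theta-f^\circ\|^2+C_2B'(D+x)/n.
$$
Hence $\|\hat\theta-\mu\|^2\le3\|f^\circ-\mu\|^2+2C_2B'(D+x)/n$. Integrating over $x$ and applying Lemma 3 proves the first claim.

*Truncation.* Let $\Theta=\sum_t\theta_t^2$. Expand $\Theta^q$ over ordered indices and apply Theorem 1 repeatedly, starting from the last index. This gives $\mathbb E\Theta^q\le q!B_0^q$, and thus $\mathbb Ee^{\Theta/(2B_0)}\le2$.

Let $\sigma$ be the first $t$ with $\sum_{j\le t}f_j^2>B$. It is a stopping time, so Theorem 1 gives
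$$\|f^B-\theta\|^2\le\|f-\theta\|^2+B_0\,\mathbb P(\sigma<\infty).$$
If $\sigma<\infty$, then $\sum_t(f_t-\theta_t)^2>B/4$ or $\Theta>B/4$. By Markov's inequality,
$$\mathbb P(\sigma<\infty)\le4\|f-\theta\|^2/B+2e^{-B/(8B_0)}.\qquad∎$$

## D Proof of Theorem 3

The upper bound follows from Theorem 2 with $B=1$, and from Theorem 1 for the zero estimator. For the lower bound, it suffices to construct one problem for each nonzero term. Below, $c>0$ is a sufficiently small constant depending on $L$.

### D.1 Preliminaries

Exchanging $a$ and $b$ if necessary, choose $j_0$ with $a_{j_0}=1$ and $b_{j_0}=0$. Put
$$\kappa'=\min\{\lceil K/L\rceil,\lfloor(\tau-1)/L\rfloor\}\in[\kappa/(2L),\kappa],\qquad t_*=\kappa'L<\tau.$$
Call $\xi_x=2A_{xL+j_0}-1$, for $0\le x<\kappa'$, the *active* treatments. Each intervention window contains at most one of them. At landmark $xL$, the two regimes set $\xi_x$ to $+1$ and $-1$. All other treatments are fair coins with no influence. We always take $\hat\pi=1/2$.

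Each law below is realized by drawing every variable from its conditional distribution given the recorded past. The causal identification assumptions therefore hold.

A *key* is a covariate $(i,z)$ uniform on $\{1,\dots,M\}\times\{\pm1\}$. A table $\sigma\in\{\pm1\}^M$ decodes it into the fair sign $\sigma_iz$. Consider a mechanism driven by signs $U_1,\dots,U_J$, which records an independent key for each sign before that sign is used. Let $P_\sigma$ be its law when the signs are decoded from the keys with $J$ separate tables. Let $\bar P$ be the law of the record when the signs are fair and independent of the keys.

**Lemma 5.** *Suppose that the effect is zero under every $P_\sigma$, and is $\bar\theta\ne0$ under $\bar P$. For large $M$, every estimator has risk at least $\|\bar\theta\|_{\bar P}^2/5$ under one of these laws.*

*Proof.* We may assume $|\hat\theta_t|\le1$. Draw the tables uniformly and generate $n+1$ patients, using the last to evaluate the loss. Except with probability $\eta\le J(n+1)^2/M$, no two patients use the same table entry. Given such keys, the decoded signs are independent and fair. The mixture is therefore within $\eta$ of $\bar P^{\,n+1}$ in total variation.

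It follows that the average risk under $P_\sigma$ is at least $\mathbb E_{\bar P}\|\hat\theta\|_{\bar P}^2-K\eta$. Adding the risk under $\bar P$ gives at least $\|\bar\theta\|_{\bar P}^2/2-K\eta$. The norm of $\bar\theta$ does not depend on $M$, so we let $M$ grow. ∎

In the next two subsections, $\mathcal F=\{0,\bar\theta\}$ and $\hat m$ consists of the true continuations of $\bar P$.

### D.2 The censoring term

The construction lets one censoring decision distort many horizons, each through a different treatment.

Let $\varepsilon=\varepsilon_G/4$. Choose an integer $1\le N\le\kappa'$ and $0<\alpha\le1/(4N+4)$. Form $\lfloor\kappa'/N\rfloor$ disjoint groups of $N$ consecutive active indices. A baseline covariate names one group uniformly at random. Write its indices as $x_1<\dots<x_N$.

All treatments are fair. One key is recorded at $t_*$, the only censoring time, with
$$G_{t_*}=\tfrac12+\varepsilon U,\qquad\hat G_{t_*}=\tfrac12.$$
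The event occurs at one of the times $x_iL+\tau$, or at $x_NL+\tau+1$. Given the group, the treatments and $U$, its survival function satisfies
$$
S(x_iL+\tau)=1-\frac{i}{2(N+1)}+\alpha U\xi_{x_i},\qquad i=1,\dots,N.\tag{8}
$$
By the bound on $\alpha$, these values are nonincreasing and lie in $[1/2,1]$. Assumption (O) and the conditions on $\pi$ and $G$ in (N) hold under all the laws.

*Effects.* Under $P_\sigma$, the sign $U$ averages out of (8) at every landmark before $t_*$. Later windows contain no active treatment. Hence $\theta=0$.

Under $\bar P$, uncensored patients have mean sign $2\varepsilon$. Their survival function $\bar S$ is (8) with $2\varepsilon$ in place of $U$. Thus $\bar\theta_{x_iL}=4\varepsilon\alpha$ for each $i$. Also $|\bar\theta_t|\le4\varepsilon\alpha$ always, and $\bar\theta_t=0$ outside $[x_1L,x_NL]$. So
$$\|\bar\theta\|_{\bar P}^2\ge16N\varepsilon^2\alpha^2,\tag{9}$$
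and the energy of $\bar\theta$ is at most $LN\alpha^2$.

*Continuation errors.* Under $P_\sigma$, the error is at most $2\alpha$ at stages $k\le t_*$. At later at-risk stages, the true and fitted continuations are $S(t+\tau)/S(k)$ and $\bar S(t+\tau)/\bar S(k)$. The denominators are at least $1/2$, so the error is at most $8\alpha$.

At every stage, the error vanishes unless $t\in[x_1L,x_NL]$. For a given $t$, at most one group has this property. Therefore
$$\|\hat m^d_{t,k}-m^d_{t,k}\|_p\le8\alpha\,(2N/\kappa')^{1/p}.\tag{10}$$

*Choice of parameters.* There are two cases.

- If $\kappa\delta\le1$, take $N=\kappa'$ and $\alpha=c\delta$. Then (10) is at most $\delta$, and (9) is $\gtrsim\varepsilon_G^2\kappa\delta^2\ge\varepsilon_G^2\Psi$.
- If $\kappa\delta>1$, then $\Psi=\min\{1,(\kappa\delta^p)^{1/(p-1)}\}\ge1/\kappa$. Take $N=\min\{\kappa',\lceil1/\Psi\rceil\}\asymp1/\Psi$ and $\alpha=c\Psi$. Then (10) is $\lesssim c\,\Psi^{1-1/p}\kappa^{-1/p}\le c\delta$, and (9) is $\gtrsim\varepsilon_G^2\Psi$.

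In both cases $N\alpha\le2c$, so the constraints on $\alpha$ and on the energy hold. Lemma 5 gives $\mathfrak M\gtrsim\varepsilon_G^2\Psi$.

### D.3 The treatment term

A single hidden sign would be revealed by about $\varepsilon_\pi^{-2}$ treatments, so we refresh it in blocks. Put
$$
\varepsilon=\varepsilon_\pi/4,\qquad\beta=\operatorname{artanh}(2\varepsilon)\in[2\varepsilon,3\varepsilon],\qquad\gamma=c\delta,
$$
$$
\ell=\min\{\kappa',\lfloor\beta^{-2}\rfloor\},\qquad J=\min\{\lfloor\kappa'/\ell\rfloor,\lfloor\delta^{-2}\rfloor\}.
$$
Block $j\le J$ occupies the times $[(j-1)\ell L,\ j\ell L)$. Its key is recorded at the first of these times, and $U_j$ itself is recorded at time $j\ell L$. Given $U_j$, its active treatments are independent with $\mathbb P(\xi_x=1)=1/2+\varepsilon U_j$. Treatments after the last block are fair. All propensities are within $\varepsilon$ of $1/2$, under $\bar P$ as well as $P_\sigma$.

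There is no censoring, and $\hat G=1$. The event occurs at $\tau$ or after all horizons. With $S_j=U_1+\dots+U_j$, its conditional probability of occurring after $\tau$ is $\frac12+\frac12\sin(\gamma S_J)$.

Given $U_1,\dots,U_j$, the survival probability is
$$M_j=\tfrac12+\tfrac12(\cos\gamma)^{J-j}\sin(\gamma S_j).$$
The addition formula for the sine gives
$$
M_j=M_{j-1}+w_jU_j,\qquad w_j=\tfrac12(\cos\gamma)^{J-j}\sin\gamma\,\cos(\gamma S_{j-1}),\qquad|w_j|\le\gamma/2.
$$

*Continuation errors.* Under $P_\sigma$, every continuation during block $j$ equals $M_j$, and all effects vanish. Under $\bar P$, the natural-course continuation is $M_{j-1}+w_j\tanh(\beta y)$, where $y$ is the sum of the block's active treatments observed so far.

A prescribed window forces at most one active treatment. Its continuation is thus an average of values of this form for block $j$ or $j+1$, and lies within $\gamma$ of $M_{j-1}$. After the last block, the continuations of all the laws agree. Every continuation error is therefore at most $3\gamma/2\le\delta$.

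*Effects.* At a landmark $xL$ in block $j$,
$$\bar\theta_{xL}=w_j\big[\tanh(\beta(y+1))-\tanh(\beta(y-1))\big].$$
Every effect is bounded by $\gamma\beta$, and at most $LJ\ell$ are nonzero. The energy is at most $LJ\ell\gamma^2\beta^2\le Lc^2\le1$.

Since $J\gamma^2\le c^2$, both $(\cos\gamma)^J$ and $\mathbb E\cos^2(\gamma S_{j-1})$ are at least $1-c^2$. So $\mathbb Ew_j^2\gtrsim\gamma^2$. The variable $y$ is independent of $w_j$, and
$$\mathbb E(\beta y)^2\le\beta^2(\ell+4\varepsilon^2\ell^2)\le2.$$
Hence $|\beta y|\le2$ with probability at least $1/2$. On that event, the bracket is at least $2\beta/\cosh^2(3)$. Therefore
$$
\|\bar\theta\|_{\bar P}^2\gtrsim J\ell\,\delta^2\varepsilon^2\gtrsim\min\{\kappa'\delta^2\varepsilon^2,\ \ell\varepsilon^2\}\gtrsim\min\{\kappa\varepsilon_\pi^2\delta^2,\ 1\}.
$$
Lemma 5 gives the required bound.

### D.4 The sampling term

Let $N=\lfloor D/\log2\rfloor$ and $\gamma=c\sqrt{D/n}\le c\delta$. Take a baseline covariate $X$ uniform on $\{1,\dots,N\}$, fair treatments and no censoring. For $\sigma\in\{\pm1\}^N$, let the patient survive all horizons with probability $\frac12+\gamma\sigma_X\xi_0$, and otherwise have the event at $\tau$.

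Use the fitted continuation $1/2$ before time $\tau$ and $I_k$ from then on. Its error is at most $\gamma$. Let $\mathcal F$ consist of the $2^N$ resulting effects, each of energy at most $4L\gamma^2\le1$.

Here $\theta_0=2\gamma\sigma_X$. Changing one coordinate of $\sigma$ gives an $n$-sample Kullback–Leibler divergence $\lesssim n\gamma^2/N\lesssim c^2$. By Pinsker's inequality, every test of that coordinate has average error probability at least $1/4$. Summing over coordinates, as in Assouad's lemma (Tsybakov, 2009), gives risk $\gtrsim\gamma^2\asymp D/n$ at landmark $0$ alone. ∎

## E Proof of Proposition 1

We use the notation of App. D.1, with fair treatments.

(i) Let the event occur at $\tau$ with probability $1/2$, independently of everything else, and otherwise after all horizons. Then $\theta=0$. Censor only at $t_*$, with $G_{t_*}=\frac12+\varepsilon$, $\hat G_{t_*}=\frac12$ and $\varepsilon=\varepsilon_G/4$. Let all fitted continuations be exact except
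$$\hat m_{xL,t_*}=\tfrac12+\tfrac12\delta\xi_x,\qquad0\le x<\kappa'.$$
Identity (7) also holds for unsorted fits. It gives $\mu_{xL}=-2\varepsilon\delta$ for these $x$, and $\mu_t=0$ elsewhere. The energy of $\mu$ is $4\kappa'\varepsilon^2\delta^2\le1$.

Take $\mathcal F=\{0,\mu\}$. By the law of large numbers, unsorted least squares selects $\mu$ with probability tending to one. Its risk tends to $4\kappa'\varepsilon^2/\kappa\gtrsim\varepsilon_G^2$. The bound for the sorted learner is Theorem 2.

(ii) At time $\tau$, draw an independent sign $S$ with mean $\pm1/(4\sqrt n)$. Let the outcome at $xL+\tau$ be $(1+\xi_xS)/2$ for $x<\kappa'$, and let all other outcomes be zero. Under both laws, supply the continuations corresponding to $\mathbb ES=0$.

The effect equals $\mathbb ES$ at $\kappa'$ landmarks and zero elsewhere. The two effects have energy at most $1$ and squared distance $\kappa'/(4n)$. The data amount to $n$ copies of $S$, so the two sample laws have Kullback–Leibler divergence below $1/2$. The two-point testing bound gives risk $\gtrsim\kappa/n$. ∎
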